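# Minimax-optimal sparse regression with walk-summable covariates in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with strongly correlated Gaussian covariates. Best subset selection attains the minimax rate for every covariance matrix, but it requires an exhaustive search. Known polynomial-time methods come close to this rate only under restrictions on the spectrum or on the dependency graph of the covariates. We remove both restrictions for walk-summable covariates, which include all attractive Gaussian models and all Gaussian free fields. We analyze a stepwise regression that may insert two covariates at once. With $p$ covariates, sparsity $k$ and $n\gtrsim k\log p$ samples, it returns an $O(k)$-sparse estimator with prediction error $O(\sigma^2k\log p/n)$. It needs no knowledge of the covariance, the sparsity or the noise level, and these bounds involve no condition number. The same procedure recovers the graph of any walk-summable Gaussian graphical model from $O(\kappa^{-2}\log p)$ samples, where $\kappa$ is the smallest nonzero partial correlation in absolute value. This matches the information-theoretic lower bound and improves on the previous polynomial-time bound $O(d\kappa^{-4}\log p)$ for degree $d$. The property we use is that the precision matrix has factor width two. Under a hardness assumption for sparse PCA, factor width three already forces efficient algorithms to use $k^{2-o(1)}$ samples.

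## 1 Introduction

In sparse linear regression, a response depends on $k$ unknown covariates out of $p$, and we wish to predict it from $n\ll p$ observations. The statistical side of this problem is well understood. For Gaussian covariates with any covariance $\Sigma$, best subset selection has prediction error $O(\sigma^2k\log p/n)$, and this rate is minimax optimal when $k\le p^{1-c}$ (Foster and George, 1994; Raskutti et al., 2011). However, the estimator searches over about $p^k$ supports. The lasso and greedy methods match it when $\Sigma$ is well conditioned, but they can fail once a single pair of covariates is nearly collinear.

Several recent papers ask which ill-conditioned designs can be handled efficiently. Kelner et al. (2021) precondition the lasso when the dependency graph of the covariates has small treewidth. Kelner et al. (2023, 2024) treat covariances with a few outlying eigenvalues or a few latent factors, and Chandrasekaran et al. (2025) treat regression vectors with random supports. In the other direction, Buhai et al. (2024) and Kelner et al. (2024) give evidence that some designs force efficient algorithms to use about $k^2$ samples. Kelner et al. (2023, Question 2.2) ask for natural ill-conditioned families in which polynomially many features suffice to correlate with every sparse signal.

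These results do not cover the *walk-summable* models of Malioutov et al. (2006), one of the most widely studied classes of strongly correlated Gaussians. The class contains every attractive (totally positive) Gaussian, every latent tree model, and the Gaussian free field on every weighted graph. Its members can have treewidth of order $p$ and eigenvalues at arbitrarily many scales. To our knowledge, two questions about this class have remained open.

1. Can a polynomial-time estimator attain the minimax regression rate for every walk-summable design and every sparse coefficient vector?
2. Can the graph of a walk-summable model be learned in polynomial time with the optimal number of samples?

We answer both questions affirmatively with one procedure. It is a forward–backward stepwise regression whose forward step may insert *a pair* of covariates. For regression it attains the minimax rate, with no restriction on $k$ beyond the sample size condition. For graph recovery it needs $O(\kappa^{-2}\log p)$ samples, with no further dependence on the degree. The signal-to-noise ratio enters only the running time, through a logarithmic factor.

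The analysis uses the fact that every marginal of a walk-summable model has a precision matrix of *factor width two*. Its quadratic form is a sum of squares of linear forms in at most two variables. A trace identity then shows that, if $m$ true covariates are missing from the current model, some pair recovers a $1/m$ fraction of what they explain. An upper bound on the normalized precision matrix shows that superfluous covariates are cheap to delete. Neither step uses the smallest eigenvalue of $\Sigma$. We also prove a conditional lower bound showing that the optimal rate does not extend to factor width three.

Two lines of work are closest to ours. Kelner et al. (2020) gave the first polynomial-time algorithms for attractive and walk-summable graphical models without condition number bounds. Closure under Schur complements and the connection with electrical networks are central to their work, and we rely on the same facts. Their regression analysis requires the covariates and the response to be *jointly* walk-summable. This already fails for a sum of three independent covariates plus small noise. We assume nothing about the coefficient vector except sparsity.

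The second line is greedy variable selection. Our insertions and deletions follow Zhang (2011), and our comparison of small and large insertions is a version of the submodularity ratio of Das and Kempe (2011). Related local search methods are analyzed by Axiotis and Sviridenko (2021). These analyses insert one covariate at a time, and their bounds depend on restricted eigenvalues or on the single-covariate submodularity ratio. Both can be arbitrarily small in our setting.

## 2 Stepwise regression with pair insertions

We observe a design matrix $\mathbf X\in\mathbb R^{n\times p}$ and a response
$$
\mathbf y=\mathbf X\beta^\star+\xi,\qquad \xi\sim N(0,\sigma^2\mathbf I_n), \tag{1}
$$
where $\xi$ is independent of $\mathbf X$ and $\sigma>0$. The support $T$ of $\beta^\star$ has at most $k$ elements, where $k\ge1$. In the random design setting, the rows of $\mathbf X$ are independent draws from $N(0,\Sigma)$, and the prediction error is
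$$
\|\hat\beta-\beta^\star\|_\Sigma^2=(\hat\beta-\beta^\star)'\Sigma(\hat\beta-\beta^\star).
$$
Further notation is collected in Appendix A.

### 2.1 Factor width and walk-summability

Let $\Theta=\Sigma^{-1}$ and $\mathbf D=\operatorname{diag}(\Theta)$. The matrix of partial correlations is $\mathbf R=\mathbf I-\mathbf D^{-1/2}\Theta\mathbf D^{-1/2}$. The model is *walk-summable* if the entrywise absolute value $|\mathbf R|$ has spectral radius less than one. It is *attractive* if $\mathbf R$ has nonnegative entries. Attractive models are walk-summable, because then $\mathbf I-|\mathbf R|=\mathbf I-\mathbf R\succ0$.

**Definition 1** (Boman et al., 2005). A positive semidefinite matrix has *factor width* at most $q$ if it equals a finite sum $\sum_e\mathbf a_e\mathbf a_e'$ in which every $\mathbf a_e$ has at most $q$ nonzero entries.

Our results hold under the following condition on a matrix $\mathbf G$, which will be either $\Sigma$ or $\mathbf X'\mathbf X/n$.

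**Assumption 2.1** (with parameters $q,\rho,s$). For every $S\subseteq[p]$ with $|S|\le s$, the principal submatrix $\mathbf G_S$ is invertible, and there is a matrix $\mathbf B^S$ of factor width at most $q$ such that
$$
\mathbf B^S\preceq(\mathbf G_S)^{-1}\preceq\rho\,\mathbf B^S .
$$

**Proposition 2.1.** *A walk-summable precision matrix has factor width at most two. If $\Sigma^{-1}$ has factor width at most two, then $\Sigma$ satisfies Assumption 2.1 with $q=2$, $\rho=1$ and every $s$.*

Both statements are known (Boman et al., 2005; Malioutov et al., 2006; Kelner et al., 2020). We include short proofs in Appendix B.

**Remark 1. Scope of the assumption:** If all principal submatrices of size at most $s$ have condition number at most $\rho$, then Assumption 2.1 holds with $q=1$. With $q=2$, it covers every covariance that is spectrally within a constant factor of a walk-summable one on small sets. The spectral radius of $|\mathbf R|$ may be arbitrarily close to one.

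### 2.2 The estimator

For $A\subseteq[p]$, let $\mathbf P_A$ be the orthogonal projection onto the span of the columns indexed by $A$. Let $L(A)=\|(\mathbf I-\mathbf P_A)\mathbf y\|^2$ be the residual sum of squares. The procedure has a width $q$, a constant $b\ge1$ and a confidence level $\delta\in(0,1)$. Throughout, we write
$$
\ell=\log(4p/\delta),\qquad \tau=160\,b\,\ell/n .
$$
Start from $A=\emptyset$ and $\lambda=\|\mathbf y\|^2$, and alternate between two steps.

**Step I. Local search.** While either move is available, perform any available move.

1. *Deletion:* remove $j\in A$ if $L(A\setminus\{j\})-L(A)\le\lambda$.
2. *Insertion:* add a set $J\subseteq[p]\setminus A$ with $|J|\le q$ if $L(A)-L(A\cup J)>3q\lambda$.

**Step II. Calibration.** If $\lambda\le\tau L(A)$ or $L(A)=0$, return $\hat A=A$ and the least squares estimator $\hat\beta$ supported on $\hat A$. Otherwise replace $\lambda$ by $\lambda/2$ and return to Step I.

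One execution of Step I is a *stage*, and a set from which no move is available is *$\lambda$-stable*. Step II sets the final threshold from the residuals, as in the scaled lasso of Sun and Zhang (2012). For walk-summable designs we always take $q=2$ and $b=8$, so the procedure uses no knowledge of $\Sigma$, $k$ or $\sigma$.

**Remark 2. The role of pairs:** Let $X_1,X_2$ have unit variances and correlation $1-\varepsilon^2/2$, and let the signal be $(X_1-X_2)/\varepsilon$. This design is attractive and the signal has variance one. Either covariate alone explains variance only $\varepsilon^2/4$, whereas the pair explains the whole signal.

## 3 Theoretical properties of the estimator

### 3.1 Estimation under a fixed design

Support recovery depends on how much of a covariate cannot be reproduced by a few others. We measure this by
$$
v_j(\mathbf G)=\min_{S\ni j,\ |S|\le s}\ \frac1{[(\mathbf G_S)^{-1}]_{jj}} .
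$$
For a covariance matrix, $v_j(\Sigma)$ is the smallest conditional variance of $X_j$ given at most $s-1$ other covariates. In particular, $v_j(\Sigma)\ge1/\Theta_{jj}$.

**Theorem 3.1** (Fixed design). *Let $b=\rho q$ and $s=37b^2k$. Suppose that $\mathbf G=\mathbf X'\mathbf X/n$ satisfies Assumption 2.1 with parameters $(q,\rho,s)$, and that $n\ge1000\,b^2k\ell$. With probability at least $1-\delta$, all of the following hold.*

1. *The procedure runs at most $1+\log_2(\|\mathbf y\|^2/\sigma^2)$ stages, each with at most $36b^2k$ moves.*
2. *We have $|\hat A|\le15b^2k$ and*
$$
\frac1n\|\mathbf X(\hat\beta-\beta^\star)\|^2\le10^4\,b^2\,\frac{\sigma^2k\ell}{n}.
$$
3. *If $n(\beta^\star_j)^2v_j(\mathbf G)\ge10^4b^3\sigma^2\ell$ for every $j\in T$, then $\hat A=T$.*

Finding a move requires $O(p^q)$ least squares computations on $O(b^2k)$ columns. We have not optimized the constants.

### 3.2 Estimation under a random design

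Assumption 2.1 is stable under spectral perturbations, so it passes from the population covariance to the sample covariance. The sample covariance itself need not be walk-summable.

**Theorem 3.2** (Random design). *Let $b=4\rho q$ and $s=37b^2k$. Suppose that $\Sigma$ satisfies Assumption 2.1 with parameters $(q,\rho,s)$, and that $n\ge4000\,b^2k\ell$. With probability at least $1-2\delta$, we have $|\hat A|\le15b^2k$ and*
$$
\|\hat\beta-\beta^\star\|_\Sigma^2\le2\cdot10^4\,b^2\,\frac{\sigma^2k\ell}{n}.
$$
*On the same event, the number of stages is at most $3+\log_2\{n(1+\|\beta^\star\|_\Sigma^2/\sigma^2)\}$, and each has at most $36b^2k$ moves. Moreover, $\hat A=T$ provided that $n(\beta_j^\star)^2v_j(\Sigma)\ge2\cdot10^4b^3\sigma^2\ell$ for every $j\in T$.*

Combining this theorem with Proposition 2.1 gives our main regression result.

**Corollary 3.1** (Walk-summable covariates). *There is an absolute constant $C$ with the following property. Let $\Sigma^{-1}$ have factor width at most two, let $n\ge Ck\ell$, and run the procedure with $q=2$ and $b=8$. With probability at least $1-2\delta$, it runs in time $\operatorname{poly}(n,p)\log(2+\|\beta^\star\|_\Sigma^2/\sigma^2)$ and its output satisfies*
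$$
\|\hat\beta\|_0\le Ck,\qquad\|\hat\beta-\beta^\star\|_\Sigma^2\le C\,\frac{\sigma^2k\log(4p/\delta)}{n}.
$$
*If also $n(\beta_j^\star)^2\ge C\sigma^2\Theta_{jj}\ell$ for every $j\in T$, then $\hat A=T$ on the same event.*

**Remark 3. Minimax optimality:** The class contains $\Sigma=\mathbf I$, for which no estimator improves on the order $\sigma^2k\log(p/k)/n$ (Raskutti et al., 2011). The rate in Corollary 3.1 is therefore optimal up to a constant whenever $k\le p^{1-c}$ for a fixed $c>0$. In this range, walk-summable designs have no computational–statistical gap.

**Remark 4. Comparison with earlier results:** Preconditioning applies when the dependency graph has small treewidth (Kelner et al., 2021), whereas Corollary 3.1 allows any graph. The rescaled lasso of Kelner et al. (2024) needs a number of samples that grows with $k^2$ and with the number of latent factors or outlying eigenvalues. The bounds of Corollary 3.1 are linear in $k$ and do not involve the spectrum. Those classes also contain models that are not walk-summable, so the results are complementary.

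The same structure answers the second part of Question 2.2 of Kelner et al. (2023) for this class, with one dictionary for all sparsity levels.

**Proposition 3.1.** *Let $p\ge2$ and let $\Sigma^{-1}$ have factor width at most two. For each pair of coordinates, choose a $\Sigma$-orthonormal basis of the vectors supported on that pair. Every $k$-sparse $\beta$ is a linear combination of these $p(p-1)$ vectors whose coefficients have $\ell_1$ norm at most $\sqrt{2k}\,\|\beta\|_\Sigma$.*

## 4 Gaussian graphical models

We now observe $n$ independent draws from $N(0,\Theta^{-1})$ and wish to recover the graph with edge set $\{\{i,j\}:i\ne j,\ \Theta_{ij}\ne0\}$. The model is *$\kappa$-nondegenerate* if $|R_{ij}|\ge\kappa$ on every edge. We regress each variable on all the others with the procedure of Section 2.2, and report $\hat A$ as its neighborhood.

**Theorem 4.1** (Optimal graph recovery). *Let $p\ge3$ and $0<\kappa\le1/2$.*

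1. *There is an absolute constant $C$ such that, if $n\ge C\kappa^{-2}\log(p/\delta)$, the graph of any $\kappa$-nondegenerate walk-summable model is recovered with probability at least $1-\delta$. Each regression uses $q=2$, $b=8$ and confidence level $\delta/(2p)$. On the same event, the running time is $\operatorname{poly}(n,p)\log(2\max_i\Sigma_{ii}\Theta_{ii})$.*
2. *Any method that recovers the graph of every $\kappa$-nondegenerate attractive model with probability at least $1/2$ needs*
$$
n\ge\kappa^{-2}\left\{\tfrac12\log\tbinom p2-\log2\right\}.
$$

Part 2 is the standard lower bound of Wang et al. (2010). We reprove it to confirm that it holds within the attractive class.

**Remark 5. Comparison with earlier results:** For maximum degree $d$, the polynomial-time algorithms of Kelner et al. (2020) use $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples for attractive models and $O(d\kappa^{-4}\log p)$ samples for walk-summable models. They reach the optimal order for attractive models by a search that takes time $p^{O(d)}$. The algorithm of Misra et al. (2020) applies to all models, with $O(d\kappa^{-2}\log p)$ samples and time $p^{O(d)}$. Theorem 4.1 attains the optimal order in polynomial time on the whole walk-summable class, without knowledge of $d$ or $\kappa$.

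## 5 Factor width three

Factor width two is preserved when variables are marginalized out. Factor width three is not, and we show that the conclusion of Corollary 3.1 fails at that width, conditionally on the following assumption.

Let $r=k^2$. Draw $\mathbf v$ uniformly from the vectors in $\{0,\pm1\}^r$ with exactly $k$ nonzero entries, and let $\mathbf u=(-1,\mathbf v')'/\sqrt{k+1}$.

**Assumption 5.1** (Sparse PCA with a negative spike). Let $\theta=1-k^{-4}$. For every fixed $\varepsilon>0$, no polynomial-time algorithm with $O(k^{2-\varepsilon})$ samples distinguishes $N(0,\mathbf I_{r+1})$ from $N(0,\mathbf I_{r+1}-\theta\mathbf u\mathbf u')$ with error probability $o(1)$.

This is a special case of the assumption of Buhai et al. (2024), who state it for every $\theta\in(0,1)$ and support it with low-degree and statistical query lower bounds. Kelner et al. (2024) use a closely related conjecture.

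**Theorem 5.1.** *Suppose that Assumption 5.1 holds, and fix $\varepsilon\in(0,1)$. Consider model (1) with $\sigma=1$, $p\le k^4$ and $n=\lfloor k^{2-\varepsilon}\rfloor$. No polynomial-time algorithm achieves $\|\hat\beta-\beta^\star\|_\Sigma^2\le1/4$ with probability $1-o(1)$, uniformly over $k$-sparse $\beta^\star$ and precision matrices of factor width at most three. This holds even if the algorithm is given $\Sigma$ and may return a dense vector.*

In this regime, $O(k\log k)$ samples suffice for best subset selection. The proof draws Gaussian samples from a fixed matrix, a device also used by Gupte et al. (2024). It then adds partial sums as auxiliary covariates, in the spirit of the sparse precision constructions of Kelner et al. (2021).

## 6 Discussion

Walk-summable models can be learned at the optimal statistical rates in polynomial time, both as designs for sparse regression and as graphical models. Under Assumption 5.1, two is the largest factor width of the precision matrix for which the regression rate is always attainable efficiently.

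Our results do not determine the best sample complexity of efficient regression for arbitrary covariances, and Theorem 5.1 is conditional. Two smaller questions also remain. First, our rate contains $\log p$ rather than $\log(p/k)$, which matters when $k=p^{1-o(1)}$. Second, the number of stages grows logarithmically with the signal-to-noise ratio, and we do not know whether a strongly polynomial algorithm exists.

# Appendix

## A Notations and Definitions

We write $[p]=\{1,\dots,p\}$ and use a prime for the transpose. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_0$ counts nonzero entries. The relation $\mathbf M\preceq\mathbf N$ means that $\mathbf N-\mathbf M$ is positive semidefinite, and $\operatorname{diag}(\mathbf M)$ is the diagonal part of $\mathbf M$. The $j$-th column of $\mathbf X$ is $\mathbf x_j$, the submatrix of columns in $S$ is $\mathbf X_S$, and $\mathbf e_j$ is a standard basis vector. Running times count real arithmetic operations and Gaussian draws.

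We use two standard tail bounds.

* **Laurent and Massart (2000).** If $W\sim\chi^2_a$ and $x>0$, then each of the events $\{W\ge a+2\sqrt{ax}+2x\}$ and $\{W\le a-2\sqrt{ax}\}$ has probability at most $e^{-x}$. In particular, $\mathbb P(W\ge2a+3x)\le e^{-x}$.
* **Davidson and Szarek (2001).** For $a\le n$, all singular values of an $n\times a$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

For a candidate set $A$, we write
$$
S=A\cup T,\qquad m=|T\setminus A|,\qquad f=|A\setminus T|,\qquad\mathbf Q=\mathbf P_S-\mathbf P_A,\qquad\Delta=\|\mathbf Q\mathbf y\|^2 .
$$
Thus $m$ counts the missing covariates, $f$ counts the false ones, and $\Delta=L(A)-L(S)$. Since $\mathbf X\beta^\star$ lies in the range of $\mathbf P_T$, every $A$ satisfies
$$
L(A)-L(T)=\Delta-\|(\mathbf P_S-\mathbf P_T)\xi\|^2. \tag{2}
$$

## B Preliminary Results

### B.1 Factor width

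*Proof of Proposition 2.1.* Suppose that the model is walk-summable. The vector $\mathbf h=(\mathbf I-|\mathbf R|)^{-1}\mathbf 1=\sum_{t\ge0}|\mathbf R|^t\mathbf 1$ has positive entries. Put
$$
\mathbf a_{ij}=\sqrt{h_j/h_i}\,\mathbf e_i-\operatorname{sign}(R_{ij})\sqrt{h_i/h_j}\,\mathbf e_j .
$$
Using $|\mathbf R|\mathbf h=\mathbf h-\mathbf 1$ and comparing entries, we get
$$
\mathbf I-\mathbf R=\sum_{i<j}|R_{ij}|\,\mathbf a_{ij}\mathbf a_{ij}'+\sum_ih_i^{-1}\mathbf e_i\mathbf e_i' .
$$
Diagonal scaling preserves factor width, so $\Theta$ has factor width at most two.

For the second statement, it suffices to marginalize out one variable at a time. Let $t$ be that variable and let $\mathbf x$ collect the others. The quadratic form of $\Theta$ can be written as
$$
F(\mathbf x)+\sum_e\{\alpha_et+u_e(\mathbf x)\}^2,
$$
where $F$ has factor width at most two and each $u_e$ is a multiple of a single coordinate. Also $\sum_e\alpha_e^2>0$, because $\Theta\succ0$. The marginal precision form is the minimum over $t$. By Lagrange's identity, this minimum is
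$$
F(\mathbf x)+\sum_eu_e^2-\frac{(\sum_e\alpha_eu_e)^2}{\sum_e\alpha_e^2}
=F(\mathbf x)+\frac{\sum_{e<\tilde e}(\alpha_eu_{\tilde e}-\alpha_{\tilde e}u_e)^2}{\sum_e\alpha_e^2}.
$$
Every square on the right involves at most two coordinates. Hence we may take $\mathbf B^S=(\Sigma_S)^{-1}$ for every $S$. ∎

### B.2 Insertion and deletion

In this subsection, $\mathbf G=\mathbf X'\mathbf X/n$ satisfies Assumption 2.1, $b=\rho q$, and $|S|\le s$. All statements are deterministic.

**Lemma B.1** (Insertion). *If $L(A)-L(A\cup J)\le\gamma$ for all $J\subseteq T\setminus A$ with $|J|\le q$, then $\Delta\le\rho m\gamma$.*

*Proof.* If $m=0$, then $\Delta=0$. Otherwise let $\tilde{\mathbf X}=(\mathbf I-\mathbf P_A)\mathbf X_{T\setminus A}$ and $\mathbf H=\tilde{\mathbf X}'\tilde{\mathbf X}$, so that $\mathbf Q=\tilde{\mathbf X}\mathbf H^{-1}\tilde{\mathbf X}'$. By block inversion, $\mathbf H^{-1}$ is the principal submatrix of $(\mathbf X_S'\mathbf X_S)^{-1}$ indexed by $T\setminus A$. Restricting $\mathbf B^S/n$ to these indices gives nonzero $q$-sparse vectors $\mathbf a_e$ with
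$$
\sum_e\mathbf a_e\mathbf a_e'\preceq\mathbf H^{-1}\preceq\rho\sum_e\mathbf a_e\mathbf a_e' .
$$
Let $J_e$ be the support of $\mathbf a_e$. The vector $\tilde{\mathbf X}\mathbf a_e$ lies in the range of $\mathbf P_{A\cup J_e}-\mathbf P_A$. Therefore
$$
\langle\mathbf y,\tilde{\mathbf X}\mathbf a_e\rangle^2\le\{L(A)-L(A\cup J_e)\}\,\|\tilde{\mathbf X}\mathbf a_e\|^2\le\gamma\,\mathbf a_e'\mathbf H\mathbf a_e .
$$
Summing over $e$ gives
$$
\Delta=\mathbf y'\tilde{\mathbf X}\mathbf H^{-1}\tilde{\mathbf X}'\mathbf y
\le\rho\sum_e\langle\mathbf y,\tilde{\mathbf X}\mathbf a_e\rangle^2
\le\rho\gamma\operatorname{tr}\Big(\mathbf H\sum_e\mathbf a_e\mathbf a_e'\Big)\le\rho\gamma m. \qquad∎
$$

For a Gaussian free field, the last trace computation is the theorem of Foster (1949) on effective resistances.

**Lemma B.2** (One-sided spectral bound). *We have $(\mathbf G_S)^{-1}\preceq b\operatorname{diag}\{(\mathbf G_S)^{-1}\}$.*

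*Proof.* For a $q$-sparse vector $\mathbf a$, the Cauchy–Schwarz inequality gives $\mathbf a\mathbf a'\preceq q\operatorname{diag}(\mathbf a\mathbf a')$. Hence
$$
(\mathbf G_S)^{-1}\preceq\rho\mathbf B^S\preceq\rho q\operatorname{diag}(\mathbf B^S)\preceq b\operatorname{diag}\{(\mathbf G_S)^{-1}\}. \qquad∎
$$

**Lemma B.3** (Deletion). *Let $\lambda>0$. If $L(A\setminus\{j\})-L(A)\ge\lambda$ for all $j\in A\setminus T$, then*
$$
\lambda(f-bm)\le2b\big\{\|(\mathbf P_S-\mathbf P_T)\xi\|^2+\Delta\big\}.
$$

*Proof.* For $j\in S$, let $\mathbf d_j$ be the unit vector in the direction of $\mathbf X_S(\mathbf G_S)^{-1}\mathbf e_j$. It lies in the range of $\mathbf P_S$ and is orthogonal to $\mathbf x_i$ for all $i\in S\setminus\{j\}$. The Gram matrix of these vectors is $(\mathbf G_S)^{-1}$ rescaled to have unit diagonal. Lemma B.2 bounds its largest eigenvalue by $b$, so
$$
\sum_{j\in S}\mathbf d_j\mathbf d_j'\preceq b\,\mathbf I_n. \tag{3}
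$$

Fix $j\in A\setminus T$. The vector $\mathbf P_A\mathbf d_j$ is orthogonal to $\mathbf x_i$ for all $i\in A\setminus\{j\}$, so it lies in the one-dimensional range of $\mathbf P_A-\mathbf P_{A\setminus\{j\}}$. Its squared norm is $1-\|\mathbf Q\mathbf d_j\|^2$. It follows that
$$
\langle\mathbf P_A\mathbf y,\mathbf d_j\rangle^2=\{L(A\setminus\{j\})-L(A)\}\,(1-\|\mathbf Q\mathbf d_j\|^2)\ge\lambda(1-\|\mathbf Q\mathbf d_j\|^2).
$$
By (3), $\sum_j\|\mathbf Q\mathbf d_j\|^2\le b\operatorname{tr}\mathbf Q=bm$. Summing over $j\in A\setminus T$ therefore gives
$$
\sum_{j\in A\setminus T}\langle\mathbf P_A\mathbf y,\mathbf d_j\rangle^2\ge\lambda(f-bm). \tag{4}
$$

For $j\notin T$, the vector $\mathbf d_j$ is orthogonal to the range of $\mathbf P_T$, which contains $\mathbf X\beta^\star$. Since $\mathbf P_A=\mathbf P_S-\mathbf Q$, we obtain
$$
\langle\mathbf P_A\mathbf y,\mathbf d_j\rangle=\langle(\mathbf P_S-\mathbf P_T)\xi-\mathbf Q\mathbf y,\ \mathbf d_j\rangle .
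$$
By (3), the left side of (4) is at most $b\|(\mathbf P_S-\mathbf P_T)\xi-\mathbf Q\mathbf y\|^2$. This is at most the right side of the claimed inequality. ∎

### B.3 Control of the noise

Let $\nu=5\sigma^2\ell$. Let $\mathcal E$ be the event that $\sigma^2n/2\le\|\xi\|^2\le2\sigma^2n$ and that, for every $A\subseteq[p]$,
$$
\|(\mathbf P_S-\mathbf P_T)\xi\|^2\le\nu f,\qquad\|\mathbf Q\xi\|^2\le\nu(m+f). \tag{5}
$$
There is no restriction on the size of $A$. Taking $A=\emptyset$ shows that $\|\mathbf P_T\xi\|^2\le\nu k$ on $\mathcal E$.

**Lemma B.4.** *For any fixed $\mathbf X$, if $n\ge1000\ell$ then $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Since $\ell>1$, a fixed projection $\mathbf P$ of rank at most $a$ satisfies
$$
\mathbb P(\|\mathbf P\xi\|^2>\nu a)\le\mathbb P(\chi_a^2>2a+3a\ell)\le e^{-a\ell}.
$$
The projection $\mathbf P_S-\mathbf P_T$ has rank at most $f$ and is determined by $A\setminus T$. The projection $\mathbf Q$ has rank at most $m+f$ and is determined by the symmetric difference of $A$ and $T$, which has $m+f$ elements. There are at most $p^a$ sets of size $a$. Hence (5) fails with probability at most $2\sum_{a\ge1}(\delta/4)^a\le2\delta/3$. Applying the $\chi^2$ bounds with $x=n/16$, the condition on $\|\xi\|^2$ fails with probability at most $2e^{-n/16}\le\delta/3$. ∎

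### B.4 Stable sets

The next lemma bounds every error term by the number $m$ of missing covariates, rather than by $k$. This is what removes the degree from the sample size in Theorem 4.1.

**Lemma B.5.** *Suppose that $\mathbf G=\mathbf X'\mathbf X/n$ satisfies Assumption 2.1, that $b=\rho q$, and that $\mathcal E$ holds. Let $\lambda\ge4b\nu$. Every $\lambda$-stable set $A$ with $|A\cup T|\le s$ satisfies*
$$
\Delta\le3bm\lambda,\qquad f\le14b^2m,\qquad\|(\mathbf I-\mathbf P_A)\mathbf X\beta^\star\|^2\le14bm\lambda .
$$
*In particular, $|A|\le15b^2k$.*

*Proof.* No insertion is available, so Lemma B.1 with $\gamma=3q\lambda$ gives the first bound. No deletion is available, so Lemma B.3 and (5) give
$$
\lambda(f-bm)\le2b\nu f+6b^2m\lambda\le\tfrac12\lambda f+6b^2m\lambda .
$$
Hence $f\le(2b+12b^2)m\le14b^2m$, and $|A|\le k+f\le15b^2k$. Finally,
$$
(\mathbf I-\mathbf P_A)\mathbf X\beta^\star=\mathbf Q\mathbf X\beta^\star=\mathbf Q\mathbf y-\mathbf Q\xi .
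$$
The squared norm of this vector is at most
$$
2\Delta+2\nu(m+f)\le6bm\lambda+\frac{\lambda}{2b}\cdot15b^2m\le14bm\lambda. \qquad∎
$$

## C Proofs of Main Results

### C.1 Fixed design

*Proof of Theorem 3.1.* We work on $\mathcal E$, which has probability at least $1-\delta$ by Lemma B.4.

**Residuals of small sets.** We have $L(T)=\|\xi\|^2-\|\mathbf P_T\xi\|^2$. If $f\le14b^2k$, then (2) and (5) give
$$
L(A)\ge\frac{\sigma^2n}2-\nu(k+f)\ge\sigma^2\Big(\frac n2-75b^2k\ell\Big)\ge\frac{\sigma^2n}4. \tag{6}
$$

**Induction over stages.** We claim that every stage has $\lambda\ge4b\nu$, makes at most $36b^2k$ moves, and ends in a set to which Lemma B.5 applies.

In the first stage, (6) gives $\lambda=L(\emptyset)\ge\sigma^2n/4\ge4b\nu$. No insertion can reduce $L$ by more than $\|\mathbf y\|^2=\lambda$, so the empty set is $\lambda$-stable and the claim holds.

Suppose that the claim holds for a stage with threshold $2\lambda$, that this stage ends in $A_0$, and that the procedure does not stop there. By (6),
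$$
2\lambda>\tau L(A_0)\ge40b\sigma^2\ell=8b\nu .
$$
So the next threshold satisfies $\lambda\ge4b\nu$. Define the potential
$$
\Phi(A)=L(A)-L(T)+2\lambda|A| .
$$
A deletion raises $L$ by at most $\lambda$ and lowers $|A|$ by one. An insertion lowers $L$ by more than $3q\lambda$ and raises $|A|$ by at most $q$. Thus every move lowers $\Phi$ by at least $\lambda$. By (2), (5) and $\nu\le\lambda$, every set satisfies $\Phi(A)\ge\lambda|A|$. By (2) and Lemma B.5, applied to $A_0$ with threshold $2\lambda$,
$$
\Phi(A_0)\le6bk\lambda+30b^2k\lambda\le36b^2k\lambda .
$$
The stage therefore makes at most $36b^2k$ moves, and every set it visits has at most $36b^2k$ elements. Its final set is $\lambda$-stable and satisfies $|A\cup T|\le37b^2k=s$. This completes the induction.

The threshold starts at $\|\mathbf y\|^2$, is halved between stages, and never falls below $4b\nu\ge\sigma^2$. This proves part 1.

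**The final threshold.** Let $A=\hat A$ and let $\lambda$ be the last threshold. By (6), $L(A)>0$, so the procedure stopped because $\lambda\le\tau L(A)$. By (2) and Lemma B.5, $L(A)\le2\sigma^2n+3bk\lambda$. Since $3bk\tau=480b^2k\ell/n\le1/2$, we get $\lambda\le320b\sigma^2\ell+\lambda/2$. That is,
$$
\lambda\le640\,b\,\sigma^2\ell. \tag{7}
$$

**Prediction error.** The fitted vector is $\mathbf X\hat\beta=\mathbf P_A\mathbf y$, so
$$
\|\mathbf X(\hat\beta-\beta^\star)\|^2=\|(\mathbf I-\mathbf P_A)\mathbf X\beta^\star\|^2+\|\mathbf P_A\xi\|^2 .
$$
By Lemma B.5 and (7), the first term is at most $8960b^2m\sigma^2\ell$. The second is at most
$$
\|\mathbf P_S\xi\|^2=\|\mathbf P_T\xi\|^2+\|(\mathbf P_S-\mathbf P_T)\xi\|^2\le\nu(k+f)\le75b^2k\sigma^2\ell .
$$
Together with $m\le k$ and the size bound in Lemma B.5, this proves part 2.

**Support recovery.** Write $(\mathbf I-\mathbf P_A)\mathbf X\beta^\star=\mathbf X_S\mathbf w$. Then $w_j=\beta_j^\star$ for $j\in T\setminus A$. Inverting the inequality of Lemma B.2 gives
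$$
\|\mathbf X_S\mathbf w\|^2=n\,\mathbf w'\mathbf G_S\mathbf w\ge\frac nb\sum_{j\in S}\frac{w_j^2}{[(\mathbf G_S)^{-1}]_{jj}}\ge\frac nb\sum_{j\in T\setminus A}(\beta_j^\star)^2v_j(\mathbf G).
$$
Under the condition of part 3, the right side is at least $10^4b^2m\sigma^2\ell$. The left side is at most $8960b^2m\sigma^2\ell$. Hence $m=0$, and then $f\le14b^2m=0$. ∎

### C.2 Random design

*Proof of Theorem 3.2.* Let $a=\min(\lfloor s\rfloor,p)$. For $|S|=a$, the matrix $\mathbf X_S(\Sigma_S)^{-1/2}$ is standard Gaussian. Apply the Davidson–Szarek bound with $t=\sqrt{2a\ell}$. The sample size condition gives
$$
(\sqrt a+t)^2\le6a\ell\le222\,b^2k\ell\le n/16 .
$$
Thus the singular values of $\mathbf X_S(\Sigma_S)^{-1/2}/\sqrt n$ lie in $[3/4,5/4]$ with probability at least $1-2e^{-a\ell}$. A union bound over at most $p^a$ sets, followed by restriction to subsets, shows that with probability at least $1-\delta$,
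$$
\tfrac12\Sigma_S\preceq\mathbf G_S\preceq2\Sigma_S\qquad\text{for all }|S|\le s. \tag{8}
$$

On this event, the matrices $\mathbf B^S$ associated with $\Sigma$ satisfy $\tfrac12\mathbf B^S\preceq(\mathbf G_S)^{-1}\preceq2\rho\mathbf B^S$. So $\mathbf G$ satisfies Assumption 2.1 with parameters $(q,4\rho,s)$, and $v_j(\mathbf G)\ge v_j(\Sigma)/2$.

Now apply Theorem 3.1 conditionally on $\mathbf X$. The vector $\hat\beta-\beta^\star$ has at most $s$ nonzero entries, so (8) gives
$$
\|\hat\beta-\beta^\star\|_\Sigma^2\le\frac2n\|\mathbf X(\hat\beta-\beta^\star)\|^2 .
$$
For the number of stages, (8) and $\mathcal E$ give $\|\mathbf y\|^2\le2\|\mathbf X\beta^\star\|^2+2\|\xi\|^2\le4n(\|\beta^\star\|_\Sigma^2+\sigma^2)$. ∎

*Proof of Proposition 3.1.* Let $S$ be the support of $\beta$, and regard $\beta$ as a vector indexed by $S$. By Proposition 2.1, $(\Sigma_S)^{-1}=\sum_e\mathbf a_e\mathbf a_e'$ with 2-sparse vectors $\mathbf a_e$. Hence $\beta=\sum_e(\mathbf a_e'\Sigma_S\beta)\,\mathbf a_e$. By the Cauchy–Schwarz inequality,
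$$
\sum_e|\mathbf a_e'\Sigma_S\beta|\,\|\mathbf a_e\|_\Sigma
\le\Big\{\sum_e(\mathbf a_e'\Sigma_S\beta)^2\Big\}^{1/2}\Big\{\sum_e\mathbf a_e'\Sigma_S\mathbf a_e\Big\}^{1/2}
=\|\beta\|_\Sigma\sqrt{|S|}.
$$
In the orthonormal basis of a pair containing its support, $\mathbf a_e$ has coefficients of $\ell_1$ norm at most $\sqrt2\,\|\mathbf a_e\|_\Sigma$. ∎

### C.3 Graph recovery

*Proof of Theorem 4.1.* **Upper bound.** By Proposition 2.1, $\Theta$ has factor width at most two. As in Lemma B.2, this gives $\Theta\preceq2\operatorname{diag}(\Theta)$. Thus $0\prec\mathbf I-\mathbf R\preceq2\mathbf I$, so $\|\mathbf R\|\le1$ and $\sum_jR_{ij}^2\le1$ for every $i$. Every vertex therefore has degree at most $k=\lfloor\kappa^{-2}\rfloor$.

Fix a vertex $i$. The regression of $X_i$ on the other variables has the form (1), with
$$
\beta_j^\star=-\Theta_{ij}/\Theta_{ii},\qquad\sigma^2=1/\Theta_{ii},\qquad\|\beta^\star\|_\Sigma^2+\sigma^2=\Sigma_{ii}.
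$$
The support of $\beta^\star$ is the neighborhood of $i$. By Proposition 2.1, the covariates in this regression have a precision matrix $\tilde\Theta$ of factor width at most two. Its diagonal entries are $\tilde\Theta_{jj}=\Theta_{jj}-\Theta_{ij}^2/\Theta_{ii}\le\Theta_{jj}$. Hence, for every neighbor $j$,
$$
\frac{(\beta_j^\star)^2}{\sigma^2\tilde\Theta_{jj}}\ge\frac{\Theta_{ij}^2}{\Theta_{ii}\Theta_{jj}}\ge\kappa^2 .
$$
With confidence level $\delta/(2p)$, we have $\ell\le\log(8p^2/\delta)$. Both sample size conditions of Corollary 3.1 therefore hold once $n\ge C\kappa^{-2}\log(p/\delta)$. A union bound over the $p$ vertices completes the proof.

**Lower bound.** For $i<j$, let $\Sigma^{ij}=\mathbf I+\kappa(\mathbf e_i\mathbf e_j'+\mathbf e_j\mathbf e_i')$. This model is attractive, and its only edge $\{i,j\}$ has partial correlation $\kappa$. Its Kullback–Leibler divergence from $N(0,\mathbf I)$ is $-\frac12\log(1-\kappa^2)\le\kappa^2$. If the edge is chosen uniformly, its mutual information with $n$ samples is therefore at most $n\kappa^2$. By Fano's inequality, success probability $1/2$ requires $n\kappa^2+\log2\ge\frac12\log\binom p2$. ∎

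### C.4 Factor width three

*Proof of Theorem 5.1.* Suppose that such an algorithm exists. We use it to solve the testing problem of Assumption 5.1 with $M=2n$ samples. Arrange these samples as the rows of $[\mathbf z,\mathbf V]\in\mathbb R^{M\times(r+1)}$, where $\mathbf z$ is the first column. We take $k$ large, so that $M\le k^2/2$.

**Construction.** Let $\mathbf g\sim N(0,\mathbf I_M)$, let the $\zeta_{it}$ be independent standard Gaussians, and put $\eta=k^{-3}$. For $i\in[r]$, set $U_{i0}=0$ and
$$
U_{it}=U_{i,t-1}+V_{ti}\,g_t/\sqrt M+\eta\,\zeta_{it},\qquad t\in[M].
$$
The covariate vector $\mathbf x$ consists of $\mathbf g$ and all $U_{it}$ with $t\ge1$. Its dimension is $p=M(r+1)\le k^4$. Given $\mathbf V$, it is a nondegenerate Gaussian vector with precision form
$$
\sum_tg_t^2+\eta^{-2}\sum_{i,t}\big(U_{it}-U_{i,t-1}-V_{ti}\,g_t/\sqrt M\big)^2 .
$$
This form has factor width at most three, and the covariance $\Sigma$ can be computed from $\mathbf V$ alone. Define the response by $Y=\mathbf z'\mathbf g/\sqrt M+\xi$, with an independent $\xi\sim N(0,1)$.

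Give the algorithm $\Sigma$ and $n$ independent copies of $(\mathbf x,Y)$. From its output $\hat\beta$, compute the vector $\hat{\mathbf z}\in\mathbb R^M$ such that, for a fresh $\mathbf x$, the conditional mean of $\hat\beta'\mathbf x$ given $\mathbf g$ is $\hat{\mathbf z}'\mathbf g/\sqrt M$. Declare that the spike is present if $\|\hat{\mathbf z}-\mathbf z\|^2\le M/3$.

**With the spike.** The vector $\mathbf w=\mathbf z-\mathbf V\mathbf v=-\sqrt{k+1}\,[\mathbf z,\mathbf V]\mathbf u$ has independent centered entries of variance $(k+1)k^{-4}$. Let $\beta^\star$ be the $k$-sparse vector with $\mathbf x'\beta^\star=\sum_iv_iU_{iM}$. Then $Y=\mathbf x'\beta^\star+\xi+\omega$, where
$$
\omega=\frac{\mathbf w'\mathbf g}{\sqrt M}-\eta\sum_{i,t}v_i\zeta_{it},\qquad
\mathbb E\,\omega^2=\frac{k+1}{k^4}+\eta^2kM=O(k^{-3}).
$$
Given $(\mathbf v,\mathbf z,\mathbf V)$, the term $\omega$ is a function of $\mathbf x$. The expected Kullback–Leibler divergence between the constructed sample and a sample from model (1) is therefore $n\,\mathbb E\,\omega^2/2=O(1/k)$.

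By Pinsker's inequality, the algorithm still achieves $\|\hat\beta-\beta^\star\|_\Sigma^2\le1/4$ with probability $1-o(1)$. Taking conditional means given $\mathbf g$ and using Jensen's inequality, we get $\|\hat{\mathbf z}-\mathbf V\mathbf v\|^2\le M/4$. Since $\|\mathbf w\|^2/M\to0$ in probability, the test declares the spike with probability $1-o(1)$.

**Without the spike.** Now $\mathbf z\sim N(0,\mathbf I_M)$ is independent of $\mathbf V$. The input to the algorithm depends on $\mathbf z$ only through its inner products with the $n$ sampled copies of $\mathbf g$. Let $\Pi$ be the projection onto the orthogonal complement of these copies, which has dimension $M/2$ almost surely. Given the input and output of the algorithm, $\Pi\mathbf z$ is standard Gaussian on the range of $\Pi$.

Hence $\|\Pi(\hat{\mathbf z}-\mathbf z)\|^2$ is conditionally a noncentral $\chi^2_{M/2}$ variable, which stochastically dominates a central one. It exceeds $M/3$ with probability $1-o(1)$, and so does $\|\hat{\mathbf z}-\mathbf z\|^2$.

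The test runs in polynomial time, uses $O(k^{2-\varepsilon})$ samples, and errs with probability $o(1)$. This contradicts Assumption 5.1. ∎
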